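# The Price of Localization in Treatment Choice with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montiel Olea, Qiu, and Stoye (2026a) choose between two treatments using only the shape of the identified set near a least favorable reduced-form point. We determine how far this approach extends to $K$ treatments. For compact convex parameter spaces and Gaussian data, we find the smallest worst-case factor by which the maximum regret of any such local rule exceeds minimax regret in large samples. The factor is $1$ for two treatments and infinite for three or more. If the parameter space is also centrosymmetric and its center is least favorable, the factor is exactly $8/7$ for three treatments and $2-2/(K-1)$ for $K\ge4$. Localizing at the center of a centrosymmetric space, least favorable or not, costs exactly $2-2/K$. Explicit rules attain the finite constants. For two treatments and centrosymmetric spaces, we also find the exact factor at every noise level.

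## 1 Introduction

A planner has to divide a population among $K$ treatments. Her data identify a reduced-form parameter $\mu$, which restricts the welfare of the treatments without determining it. Minimax regret (MMR) rules for such problems are hard to find, because they can depend on the identified set at every value of $\mu$.

For $K=2$, Montiel Olea, Qiu, and Stoye (2026a, henceforth MQS) propose a simplification. They find the *least favorable point*, the value of $\mu$ at which a planner who knew $\mu$ would suffer the most regret. They replace the identified set by its first-order approximation at that point and solve the resulting Gaussian game. The rule they obtain is *local*: it depends on the identified set only through a neighborhood of one point.

We ask what local rules can achieve. We allow any use of the neighborhood, including higher derivatives and other limit games. The *price of localization* is the smallest factor by which a local method can guarantee to approximate MMR in large samples. For compact convex parameter spaces and Gaussian data, Theorems 1–3 give the following exact values.

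| Parameter space | Point of localization | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| Convex | a least favorable point | $1$ | $\infty$ | $\infty$ |
| Convex, centrosymmetric | the center, assumed least favorable | $1$ | $8/7$ | $2-\frac{2}{K-1}$ |
| Convex, centrosymmetric | the center | $1$ | $4/3$ | $2-\frac2K$ |

The first column supports the MQS approach. The other two show that no refinement that remains local can be optimal with a third treatment. The lower bounds need only a scalar $\mu$ and polyhedral models. In the first two rows, the least favorable point is unique and the bounds are affine near it.

Theorem 4 returns to two treatments in finite samples. In centrosymmetric models, it computes the best worst-case factor of a local method at every noise level, and shows that the MQS rule attains it.

Two ideas drive the results. For the upper bounds, we express least favorability as one linear relation among $K$ indices, in which no index has weight above $1/2$. This relation accounts for the whole gap between the last two rows. For the lower bounds, we attach a different distant state to each of several models that agree locally. No single state makes its own model harder, but no action is good against all of them.

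**Related Literature.** Manski (2007) and Stoye (2007) solve problems in which $\mu$ is known, the latter with many treatments. Stoye (2012), Yata (2021), Ishihara and Kitagawa (2021), and Montiel Olea, Qiu, and Stoye (2026b) study finite-sample problems with two treatments. Joo (2025) studies MMR with many point-identified treatments.

The closest work is MQS, which builds on Hirano and Porter (2009) and Armstrong and Kolesár (2021). MQS also discuss limit games that retain global features of the identified set. Our lower bounds do not apply to those. Nor do they apply to Christensen, Moon, and Schorfheide (2022) or Kido (2023), whose rules are not tied to one point chosen in advance.

Some of our tools are classical. Linear indices obtained at the center of a convex symmetric set are standard in optimal recovery, as is a factor-two comparison between the center and the worst case (Micchelli and Rivlin, 1977; Donoho, 1994). The number $2-2/K$ also appears as Bohnenblust's (1938) bound on the ratio of radius to half-diameter in $(K-1)$-dimensional normed spaces. The column $K=2$ is close to the results of MQS and serves as a benchmark. To our knowledge, the lower bounds for local methods and the exact prices for $K\ge3$ are new.

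**Outline.** Section 2 gives a three-treatment example. Section 3 defines the price of localization, and Section 4 states the results. Section 5 discusses two applications and Section 6 concludes. Proofs are in the Appendix.

## 2 Illustrative Example

An action is a probability vector $a$ over three treatments with welfare $W=(W_1,W_2,W_3)$. Its regret is $\max_jW_j-a^\top W$. Let $\overline R(\mu)$ be the minimax regret of a planner who knows $\mu$.

### 2.1 Two Models

Fix $T\ge1$, let $\mu\in[-1,T]$, and write $t=(\mu-1/2)_+$. In model $\Theta_1$, the identified set is the box

$$W_1\in[-1-\mu+2t,\;1+\mu],\qquad W_2\in[-1-\mu,\;1+\mu-2t],\qquad W_3\in[-4-4\mu,\;1-2\mu].$$

Model $\Theta_2$ exchanges treatments 1 and 2. Lower bounds are convex in $\mu$ and upper bounds are concave, so both models are convex polytopes. They coincide for $\mu\le1/2$.

In both models, $0$ is the unique least favorable point. By symmetry it suffices to check $\Theta_1$.

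- For $\mu\le1/2$, put weight $s=(1-2\mu)/(6+3\mu)$ on treatment 3 and split the rest equally. The worst shortfall is $(1+\mu)(1+4s)$ relative to treatment 1 or 2, and $(1-s)(2-\mu)$ relative to treatment 3. Both equal $5/3-5\mu^2/(6+3\mu)$.
- For $\mu\ge1/2$, use $(\alpha,1-\alpha,0)$ with $\alpha=\min\{(1+\mu)/3,1\}$. The three worst shortfalls are $(1-\alpha)(2+2\mu)$, $\alpha(4-2\mu)$, and $2-\mu-\alpha(2\mu-1)$. Each is at most $3/2$.
- At $\mu=0$, give the states $(1,-1,-4)$, $(-1,1,-4)$, and $(-1,-1,1)$ probabilities $1/6$, $1/6$, and $2/3$. The best treatment always yields $1$, and every treatment has mean $-2/3$. Hence $\overline R(0)=5/3$.

The action used at $\mu=0$ is $(5/12,5/12,1/6)$, so all three treatments matter there.

### 2.2 What Goes Wrong

Apply the MQS construction to each pair of bounds: keep the slopes at $0$ and scale the intercepts by some $c>0$. The limiting identified set is

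$$W_1,W_2\in[-c-h,\;c+h],\qquad W_3\in[-4c-4h,\;c-2h],\qquad h\ge-c.$$

Even a planner who knows $h$ has regret at least $c+h$. The limit game therefore has infinite value.

A different local construction would not help. At $\mu=T$, model $\Theta_1$ contains $(1+T,-1-T,-4-4T)$ and model $\Theta_2$ contains $(-1-T,1+T,-4-4T)$. These states generate the same data. Any rule used in both models has regret at least $1+T$ in one of them, whereas the large-sample MMR of each model is $5/3$.

With two treatments, the first-order condition at the least favorable point forces the upper and lower bounds to move together (MQS, Lemma 2). With three, the condition can hold because two different comparisons offset each other. Here, raising $\mu$ makes treatment 3 easier to reject and treatments 1 and 2 harder to rank. The first effect ends once treatment 3 is abandoned, while the second continues.

## 3 The Price of Localization

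### 3.1 Setup

Let $\Delta$ be the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$, and let $L(a,W)=\max_jW_j-a^\top W$. We maintain the following.

**Assumption 1.** The set $\Theta\subset\mathbb R^{d_\mu}\times\mathbb R^K$ of states $(\mu,W)$ is compact and convex. Its projection $M$ on $\mathbb R^{d_\mu}$ has nonempty interior. The planner observes $\hat\mu\sim\mathcal N(\mu,\Sigma/n)$, where $\Sigma$ is known and positive definite.

The identified set is $I(\mu)=\{W:(\mu,W)\in\Theta\}$. A rule is a measurable map $d_n:\mathbb R^{d_\mu}\to\Delta$. Its maximum regret and the MMR are

$$R_n(d_n,\Theta)=\sup_{(\mu,W)\in\Theta}L\big(\mathbb E_\mu d_n(\hat\mu),W\big),\qquad R_n^*(\Theta)=\inf_{d_n}R_n(d_n,\Theta).$$

For compact $A\subset\mathbb R^K$, let $v(A)=\min_{a\in\Delta}\max_{W\in A}L(a,W)$. Define $\overline R(\mu)=v(I(\mu))$ and $\overline R^*(\Theta)=\sup_{\mu\in M}\overline R(\mu)$. As in MQS, a maximizer of $\overline R$ is *least favorable*. The model is *centrosymmetric* if $\Theta=-\Theta$.

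We will use the worst shortfall relative to treatment $j$,

$$g_j(a,\mu)=\max_{W\in I(\mu)}\,(W_j-a^\top W).$$

It is concave in $\mu$, and convex and uniformly Lipschitz in $a$. Hence it is continuous on $\Delta\times\operatorname{int}M$. Note that $\overline R(\mu)=\min_a\max_jg_j(a,\mu)$.

### 3.2 Local Methods

A *problem* is a triple $(\Theta,\Sigma,\mu_0)$ with $\mu_0\in\operatorname{int}M$ and $\overline R(\mu_0)>0$. Two problems are *locally equivalent* if they share $\Sigma$ and $\mu_0$ and their identified sets agree on a neighborhood of $\mu_0$.

A *local method* on a class $\mathcal P$ assigns a sequence of rules $(d_n)$ to each problem in $\mathcal P$, and assigns the same sequence to locally equivalent problems. The rules in Theorems 2–5 of MQS, with their recommended calibration, are of this kind. Define

$$\operatorname{Price}(\mathcal P)=\inf_{\text{local methods}}\ \sup_{(\Theta,\Sigma,\mu_0)\in\mathcal P}\ \limsup_{n\to\infty}\frac{R_n(d_n,\Theta)}{R_n^*(\Theta)}.$$

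Rules are thus judged in the original model. We consider three classes, each allowing any dimension $d_\mu$:

- $\mathcal C_K$ contains the problems in which $\mu_0$ is least favorable.
- $\mathcal S_K$ contains the centrosymmetric problems with $\mu_0=0$.
- $\mathcal S_K^*=\mathcal C_K\cap\mathcal S_K$.

A method may exploit membership in the class. On $\mathcal C_K$, for example, it may use the global fact that no point is harder than $\mu_0$.

**Lemma 1.**

(i) $R_n^*(\Theta)\ge\overline R^*(\Theta)$ for all $n$, and $R_n^*(\Theta)\to\overline R^*(\Theta)$.

(ii) Let $\Theta_1,\dots,\Theta_m$ define locally equivalent problems in $\mathcal P$, and suppose $(\mu^*,U^j)\in\Theta_j$ for a common $\mu^*$. Then

$$\operatorname{Price}(\mathcal P)\ge\frac{v(\{U^1,\dots,U^m\})}{\max_j\overline R^*(\Theta_j)}.$$

Normality plays no role here. The same proof applies to any data whose law depends only on $\mu$ and that permit uniformly consistent estimation of $\mu$.

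## 4 Main Results

### 4.1 Convex Models

The next lemma extends the first-order condition of MQS. It requires neither differentiability nor a unique optimal action.

**Lemma 2.** Consider a problem in $\mathcal C_K$ and let $R=\overline R(\mu_0)$. There exist $a,\pi\in\Delta$ and supergradients $p_j$ of $g_j(a,\cdot)$ at $\mu_0$ such that

$$\max_jg_j(a,\mu_0)=R=\min_{b\in\Delta}\sum_j\pi_jg_j(b,\mu_0),\qquad\sum_j\pi_jp_j=0.\tag{1}$$

These conditions involve only a neighborhood of $\mu_0$. We can therefore fix one solution for each local equivalence class, and any rule built from that solution is local.

**Theorem 1.** Under Assumption 1, $\operatorname{Price}(\mathcal C_2)=1$, and $\operatorname{Price}(\mathcal C_K)=\infty$ for every $K\ge3$. The second statement holds even among polytopes with scalar $\mu$, a unique least favorable point, and affine bounds near that point.

*Remark.* Linearizing at some other point is not a general remedy. Let $|\mu|\le2$, $W_3=0$, $W_1\in[-9T,1-T(\mu-1)^2]$, and $W_2\in[-9T,1-T(\mu+1)^2]$. Treatment 3 has regret at most $1$. After linearizing the bounds at any $\mu_0\le0$, the identified set at $\mu=1$ contains $(\pm T,-9T,0)$, which forces regret at least $T/2$. The case $\mu_0\ge0$ is symmetric.

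### 4.2 Centrosymmetric Models with a Least Favorable Center

Define

$$\rho_2=1,\qquad\rho_3=\frac87,\qquad\rho_K=2-\frac2{K-1}\quad(K\ge4).$$

Take $a$, $p_j$, and $R$ from Lemma 2, and form the indices $\hat\ell_j=p_j^\top\hat\mu/R$. Let $\tau$ be the smallest number such that $\tau\ge\min_j\hat\ell_j$ and $\sum_j(\hat\ell_j-\tau)_+\le2$. Consider the rule

$$d^{\rm loc}(\hat\mu)=x+\Big(1-\sum_jx_j\Big)a,\qquad x_j=\tfrac12(\hat\ell_j-\tau)_+.\tag{2}$$

It starts from the action that is optimal at the center and moves weight toward treatments with high indices.

**Theorem 2.** Under Assumption 1, $\operatorname{Price}(\mathcal S_K^*)=\rho_K$. More precisely:

(i) For every problem in $\mathcal S_K^*$ and every $n$,

$$R_n(d^{\rm loc},\Theta)\le\rho_K\,\overline R(0)+2\,\mathbb E\max_j|p_j^\top(\hat\mu-\mu)|.$$

(ii) Let $K\ge3$ and $\eta\in(0,1/3)$. There are at most $K$ locally equivalent polyhedral problems in $\mathcal S_K^*$, with scalar $\mu$, such that every rule has maximum regret at least $(1-\eta)\rho_K$ in one of them. In each, $\overline R(0)=1$ and $\overline R(\mu)<1$ for $\mu\ne0$. For small $\eta$, the bounds on every linear function of $W$ are affine in $\mu$ near $0$.

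The constants can be understood as follows. In units of $R$, centrosymmetry places each $W_j-a^\top W$ within $1$ of its population index. If $m$ treatments with equal indices compete, Nature can then force regret $2-2/m$. Least favorability implies that the two smallest indices have a nonpositive sum. For $K\ge4$, Nature's best response is to give up one treatment, leaving $m=K-1$. For $K=3$ that would yield only $1$, and Nature does better by using all three treatments with probabilities $(3,2,2)/7$.

### 4.3 Localizing at the Center

With two treatments, the center of a convex centrosymmetric model is always least favorable. With more it need not be, but one can still localize there.

Let $R=\overline R(0)$, let $a$ be optimal at $0$, and let $p_j$ be any supergradient of $g_j(a,\cdot)$ at $0$. Let $P$ have rows $p_j^\top$, let $J=I_K-\mathbf 1\mathbf 1^\top/K$, and let $m_K$ be the expected maximum of $K$ independent standard normals. Put

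$$\overline\sigma=\frac{2m_KR}{K-1},\qquad\Omega_n=\overline\sigma^2J-\frac1nJP\Sigma P^\top J.$$

The matrix $\Omega_n$ is positive semidefinite for all large $n$. In that case, draw $\xi\sim\mathcal N(0,\Omega_n)$ independently of the data. Let $d^{\rm pr}_{n,j}(\hat\mu)$ be the conditional probability that the $j$th coordinate of $P\hat\mu+\xi$ is the largest, with ties going to the lowest index.

**Theorem 3.** Under Assumption 1, $\operatorname{Price}(\mathcal S_K)=2-2/K$. Moreover, for every problem in $\mathcal S_K$, whenever $\Omega_n$ is positive semidefinite,

$$\overline R(0)\le R_n^*(\Theta)\le R_n(d_n^{\rm pr},\Theta)\le\Big(2-\frac2K\Big)\overline R(0).\tag{3}$$

There is a problem in $\mathcal S_K$ for which the last two inequalities are equalities.

For $K=2$, the two ends of (3) coincide. With minimum-variance supergradients, we recover the probit rule and the variance threshold of MQS, Theorem 4(i). Thus (3) is the sharp extension of that result to $K$ treatments.

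### 4.4 Two Treatments at Any Noise Level

Let $K=2$ and absorb the sample size into $\Sigma$, so that $n=1$. Write $u=W_1-W_2$, and let $\underline I(\mu)$ and $\overline I(\mu)$ be its bounds. Define

$$V(C,\sigma)=\max_{x\ge0}\,(C+x)\,\Phi(-x/\sigma).$$

Stoye (2012) shows that $V(C,\sigma)$ is the MMR when one observes $\mathcal N(m,\sigma^2)$ and knows only that $|u-m|\le C$. It equals $C/2$ exactly when $\sigma\le C\sqrt{2/\pi}$.

**Theorem 4.** Fix $C,\sigma>0$. Consider the problems in $\mathcal S_2$ with $\overline I(0)=C$ and $\min_{p\in\partial\overline I(0)}p^\top\Sigma p=\sigma^2$. Over this class,

$$\inf_{\text{local methods}}\ \sup\ \frac{R_1(d_1,\Theta)}{R_1^*(\Theta)}=\frac{2V(C,\sigma)}{C}.$$

The rule in Theorem 4 of MQS attains the infimum.

The factor exceeds one as soon as $\sigma>C\sqrt{2/\pi}$, and it is asymptotically linear in $\sigma/C$. No other local method reduces this worst-case loss.

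## 5 Applications

### 5.1 Evidence Aggregation

Suppose study $s$ identifies $\mu_{js}$ for treatment $j$, and $|W_j-\mu_{js}|\le C_{js}$. Restrict $\mu$ to a cube centered at $0$. Assume that $C=\min_sC_{js}>0$ is the same for all $j$.

Then $I(0)=[-C,C]^K$. The uniform prior on the states $C(2e_j-\mathbf 1)$ shows that $\overline R(0)\ge(2-2/K)C$. Now build the probit rule of Section 4.3 with $P$ selecting a nearest study for each treatment, and with $C$ in place of $R$. By Lemma 4 in the Appendix, its regret is at most $(2-2/K)C$ whenever $\Omega_n$ is positive semidefinite. This local rule is exactly MMR optimal, so the worst-case price need not be paid in a given model.

### 5.2 Several Innovations and a Known Status Quo

Let $K\ge4$, $W_K=0$, and $|W_j-\mu_j|\le C$ for $j<K$. Restrict $\|\mu\|_\infty\le B$ for some $B\ge C$.

At $\mu=0$, the status quo guarantees regret $C$, and the states $\pm C(e_1-e_2)$ show that $\overline R(0)=C$. At $\mu=C\mathbf 1$, the states $2Ce_j$ with $j<K$ force regret $(2-2/(K-1))C$. The center is therefore not least favorable, although the model is convex and centrosymmetric. Theorem 3 still applies. For large $n$, its rule is within a factor $(K-1)^2/(K(K-2))$ of MMR.

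## 6 Conclusion

In compact convex models with two treatments, a neighborhood of the least favorable point contains all the information needed for large-sample MMR. With three or more treatments, it does not even guarantee a bounded approximation. Centrosymmetry restores a bounded factor for localization at the center, and we have found that factor exactly.

We have not determined the finite-sample price for $K\ge3$, or the price of localizing a centrosymmetric model at a least favorable point away from its center. It would also be useful to know how many points of localization are needed for a given accuracy.

## Appendix A. Proofs of Main Results

We use three standard facts.

- A continuous convex-concave function on a product of compact convex sets has a saddle point (Sion, 1958).
- At an interior point of their common domain, the superdifferential of a sum of concave functions is the sum of their superdifferentials (Rockafellar, 1970, Theorem 23.8).
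- Convolutions of log-concave densities are log-concave, and so are the distribution and survival functions of log-concave densities (Prékopa, 1973).

### A.1 Proof of Lemma 1

(i) For each $\mu$, the vector $\mathbb E_\mu d_n$ is an action. This gives the inequality.

For convergence, fix $\varepsilon>0$. Since $\Theta$ is compact, the sets

$$O_a=\Big\{\mu\in M:\max_jg_j(a,\mu)<\overline R^*(\Theta)+\varepsilon\Big\},\qquad a\in\Delta,$$

are open in $M$, and they cover $M$. Take a finite subcover. Choose $\delta>0$ so that every subset of $M$ with diameter at most $2\delta$ lies in one of its members. Let the rule play the first $a$ in the subcover for which $O_a$ contains all points of $M$ within $\delta$ of $\hat\mu$.

The loss is below $\overline R^*(\Theta)+\varepsilon$ unless $\|\hat\mu-\mu\|>\delta$. The probability of that event vanishes uniformly in $\mu$, and the loss is bounded.

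(ii) A local method uses the same $d_n$ in all $m$ problems. For each $n$, the action $\mathbb E_{\mu^*}d_n$ has regret at least $v(\{U^1,\dots,U^m\})$ against some $U^j$. One $j$ occurs infinitely often. Apply (i) to $\Theta_j$. ∎

### A.2 Proof of Lemma 2

By the minimax theorem, there is $\pi\in\Delta$ such that $G(b,\mu)=\sum_j\pi_jg_j(b,\mu)$ satisfies $\min_bG(b,\mu_0)=R$.

For $\eta>0$, let $A_\eta=\{b\in\Delta:\max_jg_j(b,\mu_0)\le R+\eta\}$, a compact convex set. Choose a closed ball $B\subset\operatorname{int}M$ around $\mu_0$ on which $|g_j(b,\mu)-g_j(b,\mu_0)|\le\eta$ for all $b$ and $j$.

Since $\mu_0$ is least favorable, each $\mu\in B$ has an action $b$ with $\max_jg_j(b,\mu)\le R$. This action lies in $A_\eta$ and satisfies $G(b,\mu)\le R$. The minimax theorem on $A_\eta\times B$ therefore gives $a_\eta\in A_\eta$ with $G(a_\eta,\cdot)\le R$ on $B$.

As $G(a_\eta,\mu_0)\ge R$, the point $\mu_0$ is a local maximizer of the concave function $G(a_\eta,\cdot)$. Hence $G(a_\eta,\cdot)\le R$ on all of $M$.

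Let $a$ be a limit point of $a_\eta$ as $\eta\downarrow0$. Then $\max_jg_j(a,\mu_0)=R$, and $\mu_0$ maximizes $G(a,\cdot)$. The sum rule gives supergradients with $\sum_j\pi_jp_j=0$. ∎

### A.3 Proof of Theorem 1

Let $K=2$. Then $g_1(b,\mu)=b_2\overline I(\mu)$ and $g_2(b,\mu)=-b_1\underline I(\mu)$. Since $R>0$, the optimal action at $\mu_0$ is interior and $g_1(a,\mu_0)=g_2(a,\mu_0)=R$.

Taking $b=e_2$ and $b=e_1$ in (1) gives $\pi_1\ge a_2$ and $\pi_2\ge a_1$. Thus $\pi=(a_2,a_1)$, and we can write $p_1=Ra_1p$ and $p_2=-Ra_2p$ for some vector $p$. With $x=p^\top(\mu-\mu_0)$, concavity gives

$$a_2\overline I(\mu)\le R(1+a_1x),\qquad-a_1\underline I(\mu)\le R(1-a_2x).$$

Let $b(x)=(a_1e^x,a_2)/(a_1e^x+a_2)$. Since $e^{\pm x}\ge1\pm x$,

$$g_1(b(x),\mu)\le R\,\frac{1+a_1x}{a_2+a_1e^x}\le R,\qquad g_2(b(x),\mu)\le R\,\frac{1-a_2x}{a_1+a_2e^{-x}}\le R.$$

The map $b$ is Lipschitz and $\Theta$ is bounded. So the local rule $b(p^\top(\hat\mu-\mu_0))$ has maximum regret at most $R+O(n^{-1/2})$, and Lemma 1(i) gives $\operatorname{Price}(\mathcal C_2)=1$.

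For $K=3$, Section 2 and Lemma 1(ii) give $\operatorname{Price}(\mathcal C_3)\ge3(1+T)/5$ for every $T\ge1$. For $K>3$, add treatments with known welfare $-4-4T$. Treatment 3 weakly dominates them, so none of the values changes. ∎

### A.4 Proof of Theorem 2(i)

**Step 1: Consequences of centrosymmetry.** For $(\mu,W)\in\Theta$, concavity gives $W_j-a^\top W\le R+p_j^\top\mu$. Applying this also to $(-\mu,-W)$ yields

$$|W_j-a^\top W-p_j^\top\mu|\le R\quad\text{for all }j.\tag{4}$$

At $\mu=0$, (4) implies $g_i(e_j,0)\le2R$, while $g_j(e_j,0)=0$. By (1), $R\le2R(1-\pi_j)$. Thus $\pi_j\le1/2$ for every $j$.

Fix $\hat\mu$ and relabel the treatments so that $\hat\ell_1\le\dots\le\hat\ell_K$. Since $\sum_j\pi_jp_j=0$,

$$0=\pi^\top\hat\ell\ \ge\ \pi_1\hat\ell_1+(1-\pi_1)\hat\ell_2\ \ge\ (\hat\ell_1+\hat\ell_2)/2.\tag{5}$$

**Step 2: A bound on the realized loss.** Rescale welfare so that $R=1$. Let $\tilde W=W-(a^\top W)\mathbf 1$, $\zeta=\max_j|p_j^\top(\hat\mu-\mu)|$, and $s=\sum_jx_j\le1$. By (4), $|\tilde W_j-\hat\ell_j|\le1+\zeta$.

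Since $a^\top\tilde W=0$, the shortfall of rule (2) relative to treatment $j$ is $\tilde W_j-x^\top\tilde W$. As $\|e_j-x\|_1\le2$, it is at most

$$(1-x_j)(\hat\ell_j+1)-\sum_{i\ne j}x_i(\hat\ell_i-1)+2\zeta=1+(\hat\ell_j-2x_j)+\sum_ix_i(1-\hat\ell_i)+2\zeta.$$

Now $\hat\ell_j-2x_j\le\tau$ and $x_i\hat\ell_i=x_i\tau+2x_i^2$. The loss is therefore at most $1+s+(1-s)\tau-2\|x\|^2+2\zeta$.

We have $x_1=0$, because $\tau\ge\hat\ell_1$. If $s<1$, then $\tau=\hat\ell_1$ and $x_2=(\hat\ell_2-\hat\ell_1)/2$, so (5) gives $\tau\le-x_2$. If $s=1$, the term in $\tau$ vanishes. In either case the loss is at most $1+Q+2\zeta$, where

$$Q=s-(1-s)x_2-2\|x\|^2.$$

**Step 3: $Q\le\rho_K-1$.** Write $y=x_2$ and $z=s-y$.

- If $K=2$, then $Q=-y^2\le0$.
- If $K=3$, then $Q=z-\frac74z^2-(y-z/2)^2\le\frac17$.
- If $K=4$, then $x_3^2+x_4^2\ge z^2/2$, so $Q\le z-\frac34z^2-(y-z/2)^2\le\frac13$.
- If $K\ge5$, then $Q\le s-2s^2/(K-1)$, because $x_1=0$. The right side increases on $[0,1]$, so $Q\le1-2/(K-1)$.

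Taking expectations proves (i). The expectation in (i) is $O(n^{-1/2})$, so $\operatorname{Price}(\mathcal S^*_K)\le\rho_K$. ∎

### A.5 Proof of Theorem 2(ii)

We first show that certain distant states can be attached to a model without raising its regret. Given $a\in\Delta$, call $U\in\mathbb R^K$ *moderate* if $a^\top U=0$, $|U_i|<2$ for all $i$, and $|U_i+U_j|<2$ for all $i\ne j$.

**Lemma 3.** For each moderate $U$ there is $\gamma>0$ with the following property. Suppose $b\in\Delta$, $\|b-a\|\le\gamma$, and $r\ge1-\gamma$. Suppose $A$ is compact and

$$-1-\gamma\le W_i-b^\top W\le r\quad\text{for all }W\in A\text{ and all }i.$$

Then $v\big((1-t)A+tU\big)\le r$ and $v\big((1-t)A-tU\big)\le r$ for all $t\in[0,1]$.

*Proof.* Since $-U$ is also moderate, it suffices to treat $U$. Let $U_j$ be its largest coordinate, and let $z_0=\max_{i\ne j}U_i$. We have $U_j<2$ and $U_j+z_0<2$, hence also $z_0<1$. So there is $c\in[0,1]$ with $U_j-1<c<1-z_0$.

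Put $y=U_j-b^\top U\ge0$ and $z=z_0-b^\top U$. Because $a^\top U=0$, for small $\gamma$ we have

$$y\le(1+c)r,\qquad z+c(1+\gamma)\le r.$$

Let $W'\in(1-t)A+tU$ and $X=W'-(b^\top W')\mathbf 1$. Then

$$-1-\gamma\le X_j\le(1-t)r+ty\le(1+ct)r,\qquad X_i\le(1-t)r+tz\quad(i\ne j).$$

The action $(1-ct)b+ct\,e_j$ has shortfall $X_i-ctX_j$ relative to treatment $i$. For $i=j$, this is at most $(1-c^2t^2)r\le r$. For $i\ne j$, it is at most $(1-t)r+t\{z+c(1+\gamma)\}\le r$. ∎

**Step 1: A family of models.** Given $a\in\Delta$, slopes $\ell\in\mathbb R^K$, and radii $k_i>0$, let

$$H=\{(\mu,W)\in\mathbb R\times\mathbb R^K:\ a^\top W=0,\ |W_i-\ell_i\mu|\le k_i\text{ for all }i\}.$$

Write $H(\mu)$ for its section at $\mu$, and $H_\varepsilon=H\cap\{|\mu|\le\varepsilon\}$. For $\theta=(\mu^*,U)\in H$ with $\mu^*>\varepsilon$, define

$$\Theta(\theta)=\operatorname{conv}\big(H_\varepsilon\cup\{\theta,-\theta\}\big).$$

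This is a centrosymmetric polytope that contains $H_\varepsilon$ and lies in $H$. Hence $I(\mu)=H(\mu)$ for $|\mu|\le\varepsilon$, whatever $\theta$ is. Moreover,

$$I\big((1-t)\varepsilon+t\mu^*\big)=(1-t)H(\varepsilon)+tU,\qquad t\in[0,1].\tag{6}$$

To see this, note that a point of $\Theta(\theta)$ with $\mu>\varepsilon$ lies on a segment from a point of $\operatorname{conv}(H_\varepsilon\cup\{-\theta\})$ to $\theta$. That segment lies in $H$ and meets $\{\mu=\varepsilon\}$. This gives one inclusion, and convexity gives the other. The sections at negative $\mu$ are the negatives of these.

**Step 2: The distant states.** For $K=3$, take $a=(5,7,3)/15$, $\ell=(1,-1,3)/7$, and

$$U^1=\tfrac17(8,-4,-4),\qquad U^2=\tfrac17(-6,6,-4),\qquad U^3=\tfrac17(-6,0,10),$$

with weights $\omega=(3,2,2)/7$.

For $K\ge4$, take $a=(2,1,2,\dots,2)/(2K-1)$, $\ell=\big(1-\frac2{K-1}\big)(1,-1,1,\dots,1)$, and

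$$U^j=2e_j-\tfrac2{K-1}(\mathbf 1-e_2),\qquad\omega_j=\tfrac1{K-1}\qquad(j\ne2).$$

In both cases, direct substitution shows that each $U^j$ is moderate, that $\|U^j-\ell\|_\infty\le1$, and that

$$\sum_j\omega_jU^j=0,\qquad\sum_j\omega_j\max_iU^j_i=\rho_K.\tag{7}$$

By (7), every action has $\omega$-average regret $\rho_K$ against these states.

Set $k_1=k_2=1$ and $k_i=1-\eta$ for $i\ge3$. Then $\theta^j=(1-\eta)(1,U^j)$ lies in $H$. Let $\Theta_j=\Theta(\theta^j)$, with a common $\varepsilon$ chosen below. The points $\theta^j$ share the same $\mu$. So every rule has regret at least $(1-\eta)\rho_K$ in one of the $\Theta_j$.

**Step 3: The center is the unique least favorable point.** The set $H(0)$ contains $\pm W^0$, where $W^0=(1,-1,2/3)$ if $K=3$ and $W^0=(1,-1,-1/2,0,\dots,0)$ if $K\ge4$. Hence $\overline R(0)\ge1$.

Note that $\ell_1=-\ell_2>0$. For $0\le\mu\le\varepsilon$, put $s=\ell_1\mu$ and $b_\mu=(1-s)a+se_1$. On $H(\mu)$ we have $b_\mu^\top W=sW_1$, $|W_1-s|\le1$, and $W_2\le1-s$. Therefore

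$$W_1-sW_1\le1-s^2,\qquad W_2-sW_1\le1-s^2,\qquad W_i-sW_1\le1-\eta+O(\varepsilon)\quad(i\ge3).$$

For $-\varepsilon\le\mu<0$, take $s=\ell_1|\mu|$ and exchange the roles of treatments 1 and 2. For small $\varepsilon$, we conclude that $\overline R(\mu)\le1-\ell_1^2\mu^2$ whenever $|\mu|\le\varepsilon$.

Now apply Lemma 3 to each $(1-\eta)U^j$, with $A=H(\pm\varepsilon)$, $b=b_{\pm\varepsilon}$, and $r=1-\ell_1^2\varepsilon^2$. Its hypotheses hold for small $\varepsilon$, because $b_{\pm\varepsilon}=a+O(\varepsilon)$ and $\|W\|_\infty\le1+\varepsilon$ on $H(\pm\varepsilon)$. By (6), $\overline R(\mu)\le1-\ell_1^2\varepsilon^2$ for $|\mu|\ge\varepsilon$. So $\overline R(0)=1>\overline R(\mu)$ for all $\mu\neq0$ in each $\Theta_j$.

**Step 4: Affine bounds.** The numerators of $a$ have an odd sum. So for small $\eta$, no vertex of the box $\prod_i[-k_i,k_i]$ lies on the hyperplane $a^\top W=0$. For small $\mu$, the hyperplane then cuts the same edges of the shifted box. Each vertex of $H(\mu)$ moves affinely in $\mu$ and keeps its active constraints. The maximum over $H(\mu)$ of any linear function is therefore affine in $\mu$ near $0$.

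This proves (ii). Lemma 1(ii) and $\eta\downarrow0$ give $\operatorname{Price}(\mathcal S_K^*)\ge\rho_K$. ∎

### A.6 Proof of Theorem 3

**Lemma 4.** Let $R>0$, $\overline\sigma=2m_KR/(K-1)$, and $Z\sim\mathcal N(0,I_K)$. For $\ell\in\mathbb R^K$, let $q_j$ be the probability that the $j$th coordinate of $\ell+\overline\sigma Z$ is the largest. If $\|W-\ell\|_\infty\le R$, then $L(q,W)\le(2-2/K)R$.

The proof views Nature as a seller who prices $K-1$ goods, and shows that a single price is optimal. This parallels the equal-markup property of logit demand (Anderson, de Palma, and Thisse, 1992).

*Proof.* Rescale so that $\overline\sigma=1$, and put $c=2R=(K-1)/m_K$. By symmetry, it suffices to bound the shortfall relative to treatment 1. Shift $W$ and $\ell$ so that $\ell_1=0$. Write $\ell_i=c-x_i$ for $i\ge2$, and set $x_1=0$. The shortfall is

$$\sum_{i\ge2}(W_1-W_i)q_i\ \le\ F(x):=\sum_ix_iq_i.$$

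Here $F$ is the expectation of $x_i$ at the winning coordinate.

**Step 1: A maximizer exists.** Replacing negative $x_i$ by $0$ cannot lower $F$. A winner with $x_i\ge0$ remains the winner, and any other payoff rises. Since $x_iq_i\le x_i\Phi((c-x_i)/\sqrt2)$ for $x_i\geq 0$, the function $F$ extends continuously to $[0,\infty]^{K-1}$. An infinite $x_i$ removes treatment $i$. Take a maximizer, and let $S\subset\{2,\dots,K\}$ index its finite coordinates. The maximum is positive, so $S$ is nonempty. By the truncation argument, the maximizer is unconstrained in the coordinates in $S$.

**Step 2: Its finite coordinates are equal.** Let $\lambda=\phi/\Phi$. This function is positive, decreasing, and of at most linear growth. It is log-concave, since $(\log\lambda)''(t)=-\operatorname{Var}(Z_1\mid Z_1\le t)$.

Put $\lambda_i(t)=\lambda(t-\ell_i)$ and $D(t)=\prod_i\Phi(t-\ell_i)$, with indices running over $S\cup\{1\}$. Then $q_i=\int\lambda_iD$. For $i\in S$ and $j\ne i$, we have $\partial q_j/\partial x_i=\int\lambda_i\lambda_jD$. Since $\sum_jq_j=1$, the first-order condition for $i\in S$ reads

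$$E_i[\psi_i]=1,\qquad\psi_i=\sum_j(x_i-x_j)\lambda_j,$$

where $E_i$ is expectation under the density proportional to $\lambda_iD$.

Suppose $x_i$ is the largest finite coordinate and $x_l<x_i$ for some $l\in S$. Then $\psi_i$ is nonincreasing, and $\psi_i>\psi_l$ everywhere. Since $\ell_i<\ell_l$ and $\lambda$ is log-concave, the ratio $\lambda_i/\lambda_l$ is also nonincreasing. Two nonincreasing functions have nonnegative covariance, so

$$1=E_i[\psi_i]=\frac{E_l[\psi_i\lambda_i/\lambda_l]}{E_l[\lambda_i/\lambda_l]}\ge E_l[\psi_i]>E_l[\psi_l]=1.$$

This is a contradiction.

**Step 3: The diagonal.** At the maximizer, $F$ equals the common finite coordinate times $1-q_1$. Lowering any infinite coordinates to that common value cannot reduce $F$. So we may take $x_i=c+\delta$ for all $i\ge2$. Then

$$F=(c+\delta)\Psi(\delta),\qquad\Psi(\delta)=\Pr\Big(\max_{i\ge2}Z_i-Z_1>\delta\Big).$$

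The density $(K-1)\phi\Phi^{K-2}$ is log-concave. Hence so is $\Psi$, and so is $F$ on $\delta>-c$. Also $\Psi(0)=1-1/K$ and

$$\Psi'(0)=-\mathbb E\big[Z_1\mathbf 1\{Z_1=\max_iZ_i\}\big]=-m_K/K.$$

The derivative of $F$ at $\delta=0$ is therefore zero, and the maximum is $c(1-1/K)$. ∎

**Upper bound.** Inequality (4) did not use least favorability, so it holds for every problem in $\mathcal S_K$. By construction, $J(P\hat\mu+\xi)$ has the same law as $J(P\mu+\overline\sigma Z)$. Subtracting a common constant does not change which coordinate is largest. Thus $\mathbb E_\mu d_n^{\rm pr}$ is the vector $q$ of Lemma 4 with $\ell=P\mu$. Applying that lemma to $W-(a^\top W)\mathbf 1$ proves (3). The rule is local, so $\operatorname{Price}(\mathcal S_K)\le2-2/K$.

**Lower bound.** The case $K=2$ follows from (3). For $K\ge3$, use Step 1 of Section A.5 with

$$a=\mathbf 1/K,\qquad\ell=(1-2/K)\mathbf 1,\qquad k_i=1,\qquad U^j=2e_j-(2/K)\mathbf 1.$$

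Each $U^j$ is moderate, and $\theta^j=(1,U^j)$ lies in $H$. The $U^j$ average to zero, so $v(\{U^1,\dots,U^K\})\ge2-2/K$. The action $a$ and the states $\pm(e_1-e_2)$ show that $v(H(0))=1$.

On $H_\varepsilon$ we have $|W_i-a^\top W|\le1+\varepsilon$. For small $\varepsilon$, Lemma 3 with $b=a$ and $r=1+\varepsilon$ gives $\overline R^*(\Theta(\theta^j))\le1+\varepsilon$. Lemma 1(ii) and $\varepsilon\downarrow0$ give $\operatorname{Price}(\mathcal S_K)\ge2-2/K$.

Finally, the model $H\cap\{|\mu|\le1\}$ has $\overline R(0)=1$ and $\overline R(1)\ge2-2/K$. For it, the last two inequalities in (3) are equalities. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Let $\overline p$ be the minimum-variance supergradient. By concavity and centrosymmetry, all pairs $(\mu,u)$ allowed by $\Theta$ lie in the parameter space of the MQS limit game with intercept $C$. That space lies in $\{|u-\overline p^\top\mu|\le C\}$. By Stoye's result, the limit game has value at most $V(C,\sigma)$. The MQS rule is minimax in the limit game, so its maximum regret on $\Theta$ is at most $V(C,\sigma)$. Also $R_1^*(\Theta)\ge\overline R(0)=C/2$.

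**Lower bound.** Let $x$ attain the maximum that defines $V(C,\sigma)$. If $x=0$, there is nothing to prove. Otherwise take $d_\mu=2$, $\Sigma=\sigma^2I_2$, $W=(u,0)$, and $N\ge x$. Let

$$A=\{(\mu,u):\|\mu\|_\infty\le\varepsilon,\ |u-\mu_1|\le C\},\qquad\theta^\pm=\big((x,\pm N),\,C+x\big),$$

and $\Theta^\pm=\operatorname{conv}(A\cup\{\theta^\pm,-\theta^\pm\})$. Both models contain $A$ and lie in $\{|u-\mu_1|\le C\}$. They are therefore locally equivalent and belong to the stated class.

The states $\theta^+\in\Theta^+$ and $-\theta^-\in\Theta^-$ have means $(x,N)$ and $(-x,N)$, and welfare contrasts $C+x$ and $-(C+x)$. By the Neyman–Pearson lemma, every rule has average regret at least $(C+x)\Phi(-x/\sigma)=V(C,\sigma)$ at these two states.

On $\Theta^\pm$ we have $|u\mp x\mu_2/N|\le C+2\varepsilon$, since this holds at the points that generate the convex hull. The statistic $x\hat\mu_2/N$ has standard deviation $x\sigma/N$. For large $N$, Stoye's result gives $R_1^*(\Theta^\pm)\le(C+2\varepsilon)/2$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
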